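# The Optimal Rate of Gradient-Free Nash Equilibrium Seeking in $N$-Coalition Games on an Arbitrary Interference Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many plays are needed to find the Nash equilibrium of a strongly monotone $N$-coalition game from exact values of the local costs. The answer is governed by one invariant $\rho$ of the interference graph and the coalitions, a fractional border version of the minrank from index coding. A distributed strategy reaches accuracy $\varepsilon$ in $O(\kappa\rho\ln(1/\varepsilon))$ plays, where $\kappa$ is the condition number of the game mapping, whatever the smoothness constant of the costs. Conversely, on every graph, once that constant is large enough, every adaptive randomized strategy needs $\Omega(\rho\ln(1/\varepsilon)/\ln^2 2\rho)$ plays, already for $\kappa=2$. For actions of high dimension and bounded $\kappa$, the bounds match up to an absolute constant. There are $n$-player graphs with $\rho=\log_2 n$ whose degree and chromatic number are both polynomial in $n$.

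## I. Introduction

In an $N$-coalition game, the members of each coalition jointly minimize the average of their local costs, and the coalitions compete. A gradient-free method must find the Nash equilibrium (NE) by playing joint actions and observing the resulting costs. Pang and Hu [1] proposed a discrete-time method of this kind, which converges geometrically to a neighborhood of the NE. Their residual error reflects a basic feature of games: a player's cost still responds to the others' actions at equilibrium, so simultaneous experiments disturb one another.

The disturbance disappears if one coordinate is perturbed at a time, but then the cost of an iteration grows with the population. In a large network, each local cost depends on only some of the actions, as recorded by an interference graph. This paper asks for the best rate that any gradient-free method can achieve on a given graph.

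**Related Work.** The $N$-coalition model is from [2], and interference graphs were brought into it in [3] to save communication and computation. Linear convergence is known when gradients are available [5]. Value-based methods include extremum seeking [4], Gaussian smoothing [1] and one-point gradient play [6], [7]. Known local dependence is exploited for cooperative problems in [8]. These works give no lower bound in terms of the graph.

For a single smooth strongly convex function of $d$ variables, lower bounds with exact values appear in [9], [10]. In particular, [9] proves $\Omega(d\ln(1/\varepsilon))$ by hiding perturbations in nested balls, a device that is also used below. Such bounds apply to a clique of the interference graph. On a general graph one play returns $n$ values, and different players may be working at different scales.

Graph coloring is the classical way to share finite differences [11], [12], and a matrix with $s$ nonzero entries per row can be recovered from $s$ random products [13]. Minrank is due to Haemers [14]. It governs linear index coding [15] and linear interference alignment in wireless networks [16]. The idea of aligning perturbations is borrowed from that literature. The outer iteration is the extragradient method [17], whose tolerance of multiplicative noise is known [18].

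**Contributions.**

1) We introduce the invariant $\rho$ and a strategy that needs $O(\kappa\rho)$ plays per digit of accuracy. No player observes another player's action.

2) We prove a lower bound for every graph and every coalition structure, valid even for a central planner who sees all costs. For bounded $\kappa$ it matches the upper bound within $O(\ln^2 2\rho)$, with no loss depending on the number of players. For actions of high dimension it matches within an absolute constant. This is the main result.

3) We evaluate $\rho$ in examples. It can be exponentially smaller than both the degree and the chromatic number. On random graphs it equals the degree up to logarithmic factors.

**Notations.** Norms are Euclidean or spectral, $e_c$ is a standard basis vector, and $t_+=\max\{t,0\}$. For a set $X$ of coordinates, $z_X$ and $G_{XX}$ are restrictions, and $w(X)=\sum_{c\in X}w_c$. The letter $C$ denotes absolute constants.

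## II. Problem Statement

### A. Game Formulation

**Definition 1** (Structure). A structure consists of:

- players $1,\dots,n$, partitioned into coalitions $\mathcal V^1,\dots,\mathcal V^N$ of sizes $n_i$;
- action spaces $\mathbb R^{p_j}$;
- sets of players $S_j\ni j$, which define the directed interference graph.

Put $d=\sum_jp_j$ and $p=\min_jp_j$, and let $i(j)$ be the coalition of $j$. The teammates affected by $k$, including $k$ itself, form the set $R_k=\{j\in\mathcal V^{i(k)}:k\in S_j\}$.

Player $j$ has a local cost $f_j:\mathbb R^d\to\mathbb R$. Coalition $i$ minimizes $f^i=n_i^{-1}\sum_{j\in\mathcal V^i}f_j$ over its members' actions. The game mapping $F$ has blocks $F_k=\nabla_{x_k}f^{i(k)}$.

**Assumption 1.** Each $f_j$ depends only on $(x_k)_{k\in S_j}$, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_j(0)\|\le L$.

**Assumption 2.** The mapping $F$ is $1$-strongly monotone and $\kappa$-Lipschitz. Its zero $x^*$, which is the unique NE, satisfies $\|x^*\|\le1$.

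The two constants $1$ are normalizations of the costs and the actions.

**Definition 2** (Complexity). A *play* is a point $x\in\mathbb R^d$, and it returns $f_1(x),\dots,f_n(x)$. A strategy knows the structure, $\kappa$, $L$ and $\varepsilon$, and chooses its plays and its output by measurable, adaptive, possibly randomized rules. Let $T(\varepsilon)$ be the least number of plays with which some strategy outputs a point within $\varepsilon$ of $x^*$, with probability at least $1/2$, in every game satisfying Assumptions 1 and 2.

### B. Preliminaries on Border Minrank

Let $P_j$ be the projection of $\mathbb R^d$ onto the coordinates of the players in $S_j$. Let $Q_j$ be the projection for $S_j\cap\mathcal V^{i(j)}$. Perturbations that span a subspace $U$ tell player $j$ its derivatives along $P_jU$. To obtain $\langle F,z\rangle$ we need, for each $j$, the derivative of $f_j$ along $Q_jz$. The mismatch is
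$$q_U(z)=\Big(\sum_j\operatorname{dist}(Q_jz,P_jU)^2\Big)^{1/2}.$$

**Definition 3.** The *border minrank* $r(B)$ of a set $B\subseteq\{1,\dots,d\}$ is the least $r$ such that
$$\inf_{\dim U\le r}\ \max_{c\in B}q_U(e_c)=0,$$
with $r(\emptyset)=0$. The *fractional border minrank* is
$$\begin{aligned}\rho&=\min\Big\{\sum_B\lambda_Br(B):\ \lambda\ge0,\ \sum_{B\ni c}\lambda_B\ge1\ \ \forall c\Big\}\\&=\max\Big\{\sum_cw_c:\ w\ge0,\ w(B)\le r(B)\ \ \forall B\Big\}.\end{aligned}\tag{1}$$

The equality is linear programming duality. Since $r(\{c\})=1$, we have $1\le\rho\le d$, and feasible weights satisfy $w_c\le1$.

Suppose that the actions are scalar and the coalitions are singletons. Then $r(B)$ is the least rank of a sequence of $B\times B$ matrices whose diagonal entries tend to $1$ and whose entries $(j,k)$, $k\in S_j\setminus\{j\}$, tend to $0$. Requiring equality instead of convergence gives the real minrank of the complementary graph.

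The *$h$-fold structure* has action dimensions $hp_j$, and its invariant is denoted by $\rho_h$. Covering two groups of coordinates separately gives $\rho_{h+h'}\le\rho_h+\rho_{h'}$. Hence $\rho_h\le h\rho$, and by Fekete's lemma
$$\bar\rho:=\inf_h\rho_h/h=\lim_{h\to\infty}\rho_h/h .$$

**Lemma 1.** If $A$ is a clique, meaning $A\subseteq S_j$ for all $j\in A$, then
$$\sum_{k\in A}p_k\le\bar\rho\le\rho\le\max_j\sum_{k\in S_j}p_k .$$

*Proof:* A generic $U$ of the dimension on the right has $P_jU=P_j\mathbb R^d$ for all $j$, so $q_U=0$. For the left side, let $B'$ consist of the coordinates in $B$ that belong to $A$. If $q_U(e_c)$ is small on $B$, the restriction of $U$ to $B'$ contains vectors close to all $e_c$, $c\in B'$. Thus $r(B)\ge|B'|$, and the indicator of the coordinates of $A$ is feasible in (1). The same holds in every $h$-fold structure. $\square$

## III. Nash Equilibrium Seeking Strategy in $N$-Coalition Games

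Fix an optimal $\lambda$ in (1) and parameters $\delta,\mu>0$. For every $B$ with $\lambda_B>0$, choose $u^B_1,\dots,u^B_{r(B)}$ whose span $U$ satisfies $q_U(e_c)\le\delta$ on $B$. If $c\in B$ belongs to player $k$ and $j\in R_k$, there are coefficients with
$$\Big\|\sum_s\beta^B_{jc,s}P_ju^B_s-e_c\Big\|\le\delta .$$
Player $j$ estimates $\partial_cf_j(x)$ from its own costs by
$$\pi^B_{jc}(x)=\sum_s\beta^B_{jc,s}\,\frac{f_j(x+\mu u_s^B)-f_j(x)}{\mu}.\tag{2}$$

A *measurement* at $x$ selects each $B$ independently with probability $1-e^{-4\lambda_B}$. It plays $x$, and it plays all the points $x+\mu u^B_s$ of the selected sets. On average this takes at most $1+4\rho$ plays. Coordinate $c$ is covered by a selected set with probability $\varpi_c\ge1-e^{-4}$. If $c$ is not covered, its owner $k$ sets $\hat F_c(x)=0$. Otherwise it takes the first selected $B\ni c$ and sets
$$\hat F_c(x)=\frac1{n_{i(k)}\varpi_c}\sum_{j\in R_k}\pi^B_{jc}(x).$$

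**Algorithm 1** (NE seeking with aligned perturbations).

1. **Initialize:** $x_0=0$ and $\alpha=1/(4\kappa)$.
2. **Iteration:** using two independent measurements, set $y_t=x_t-\alpha\hat F(x_t)$ and $x_{t+1}=x_t-\alpha\hat F(y_t)$.
3. **Output:** $x_{t_\varepsilon}$, where $t_\varepsilon=\lceil4\kappa\ln(64/\varepsilon^2)\rceil$.

The perturbations and the random selections do not depend on the costs, so they can be distributed beforehand. Each player updates only its own action. The only messages are the numbers (2), which stay within a coalition. They can be relayed over any strongly connected communication graph of that coalition.

## IV. Convergence Analysis

Lemmas 2 and 3 analyze Algorithm 1. Lemmas 4–7 prepare the lower bound. There the NE is an infinite sequence of random digits, and a player's next digit becomes visible only after its previous digits have been found. Every digit is masked by externalities that leave $F$ unchanged. We show that $m$ plays uncover digits of total weight $O(m)$, with weights taken from (1).

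### A. Auxiliary Results

Let $D$ be the diagonal matrix with $D_{cc}=1/\varpi_c$ if $c$ is covered in a measurement, and $D_{cc}=0$ otherwise. Then
$$\mathbb ED=I,\qquad\|D\|\le1.02,\qquad\mathbb E\|Dz-z\|^2\le0.02\|z\|^2 .$$

**Lemma 2.** For every $\eta>0$ there are $\delta$ and $\mu$, depending only on $\eta$, $L$ and the structure, such that always $\|\hat F(x)-DF(x)\|\le\eta(1+\|x-x^*\|)$.

*Proof:* Since $\nabla f_j=P_j\nabla f_j$,
$$|\pi^B_{jc}(x)-\partial_cf_j(x)|\le\delta\|\nabla f_j(x)\|+\frac{L\mu}2\sum_s|\beta^B_{jc,s}|\,\|u^B_s\|^2 .$$
Also $\|\nabla f_j(x)\|\le2L(1+\|x-x^*\|)$. Choose $\delta$ first and then $\mu$. $\square$

**Lemma 3.** Let $D'$ be an independent copy of $D$, and let $\Phi(x)=x-\alpha D'F(x-\alpha DF(x))$. Then $\Phi$ fixes $x^*$, is $\frac43$-Lipschitz, and satisfies $\mathbb E\|\Phi(x)-x^*\|^2\le(1-\alpha)\|x-x^*\|^2$.

*Proof:* The first two claims follow from $F(x^*)=0$ and $\alpha\kappa\|D\|\le0.255$. Put $g=DF(x)$ and $y=x-\alpha g$. Averaging over $D'$ and using strong monotonicity at $y$ gives
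$$\begin{aligned}\mathbb E\|\Phi(x)-x^*\|^2\le{}&\|x-x^*\|^2-2\alpha\,\mathbb E\|y-x^*\|^2\\&+\alpha^2\,\mathbb E\big[\|F(y)-g\|^2-\|g\|^2+0.02\|F(y)\|^2\big].\end{aligned}$$
We have $\|F(y)-F(x)\|\le0.255\|F(x)\|$. So the last expectation is at most
$$(2\cdot0.255^2+0.04-1+0.02\cdot1.255^2)\|F(x)\|^2\le0 .$$
Finally, $\|y-x^*\|\ge0.745\|x-x^*\|$ and $2\cdot0.745^2>1$. $\square$

We turn to the lower bound, starting with a linear estimation problem. Given $\sigma,K>0$ and vectors $\xi_k,g_{jk}\in\mathbb R^{p_k}$ for $k\in S_j$, put
$$a_{jk}=Kg_{jk}\quad(j\ne k),\qquad a_{kk}=\xi_k+\sigma g_{kk}-\sum_{j\in R_k\setminus\{k\}}a_{jk}.\tag{3}$$
Let $a_j\in\mathbb R^d$ have blocks $a_{jk}$ for $k\in S_j$ and zeros elsewhere. A *probe* $u\in\mathbb R^d$ returns $\langle a_j,u\rangle$ for all $j$.

**Lemma 4.** For every structure and $\sigma\in(0,1]$ there is a $K$ with the following property. Given an ordering of the coordinates, one can assign to each subspace $U$ a set $B(U)$ of coordinates such that:

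1. $r(B(U))\le\dim U$.
2. Let $H$ be an initial segment of the ordering and let $X\subseteq H$. Let $\xi_X$ and all $g_{jk}$ be independent standard Gaussian vectors, with the rest of $\xi$ fixed. Suppose that a deterministic procedure makes a fixed number of adaptive probes, with span $U$, and outputs $\hat\xi\in\mathbb R^X$. Then, for $0<b\le1$,
$$\mathbb E\Big[b^{|B(U)\cap H|}\,e^{-\|\xi_X-\hat\xi\|^2/b^2}\Big]\le b^{|X|}.$$

*Proof:* There are finitely many sets $B$. Hence there is a $\delta_0>0$ such that $\max_{c\in B}q_U(e_c)\le\delta_0$ always implies $r(B)\le\dim U$. Set $K=(d/\sigma^2)^{d/2}/\delta_0$. Given $U$, define a positive definite matrix $G\preceq\sigma^{-2}I$ by
$$z^\top G^{-1}z=\sigma^2\|z\|^2+K^2q_U(z)^2 .$$
We will use the Schur complement identity
$$\min\{z^\top G^{-1}z:z_X=y\}=y^\top(G_{XX})^{-1}y.\tag{4}$$
Scan the coordinates in order. Put $c$ into $B=B(U)$ if $G^{1/2}e_c$ has distance at least $d^{-1/2}$ from the span of the vectors $G^{1/2}e_{c'}$ already chosen.

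(1) By construction $\det G_{BB}\ge d^{-|B|}$, so all eigenvalues of $G_{BB}$ are at least $(\sigma^2/d)^d$. By (4), for each $c\in B$ there is a $z$ with $z_B=e_c$ and $q_U(z)\le\delta_0$. The coordinate projection $\Pi$ onto $B$ commutes with all $P_j$ and $Q_j$. Therefore $q_{\Pi U}(e_c)=q_{\Pi U}(\Pi z)\le\delta_0$, and $r(B)\le\dim\Pi U\le\dim U$.

(2) Each probe is determined by the earlier answers. So, given all answers, $\xi_X$ has the Gaussian law obtained by treating the probes as fixed in advance. Call its covariance $\Sigma$.

The observed linear forms are $\sum_j\langle a_j,y_j\rangle$ with $y_j\in P_jU$. Let $z_k$ be the $k$th block of $y_k$. By (3), such a form equals
$$\langle\xi,z\rangle+\sigma\sum_k\langle g_{kk},z_k\rangle+K\sum_j\sum_{k\in S_j\setminus\{j\}}\langle g_{jk},(y_j-Q_jz)_k\rangle .$$
A Gaussian conditional variance is the error of the best linear prediction. Using (4) in the last step,
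$$\begin{aligned}v^\top\Sigma v&=\min_{(y_j)}\Big\{\|v-z_X\|^2+\sigma^2\|z\|^2+K^2\sum_j\|y_j-Q_jz\|^2\Big\}\\&\ge\min_z\big\{\|v-z_X\|^2+z^\top G^{-1}z\big\}=v^\top(I+G_{XX})^{-1}v .\end{aligned}$$

Since $H$ is an initial segment, every $G^{1/2}e_c$ with $c\in X$ lies within $d^{-1/2}$ of the span of the vectors indexed by $B\cap H$. So $G_{XX}$ is the sum of a matrix of rank at most $|B\cap H|$ and a positive semidefinite matrix of trace at most $1$. It follows that $\Sigma$ has at least $|X|-|B\cap H|$ eigenvalues that are at least $1/2$. Therefore
$$\mathbb E\big[e^{-\|\xi_X-\hat\xi\|^2/b^2}\mid\text{answers}\big]\le\det(I+2\Sigma/b^2)^{-1/2}\le b^{|X|-|B\cap H|}.\qquad\square$$

Next we construct a random game. Fix a smooth function $\varphi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. There is a $C_0\ge1$ such that, in every dimension, the gradient and Hessian of $z\mapsto\varphi(\|z\|)\langle a,z\rangle$ have norm at most $C_0\|a\|$. Let $\gamma=1/(12C_0)$. By comparing volumes, there is a $C_1\ge2$ such that, for every $q$, any ball of radius $\sqrt q/\gamma$ in $\mathbb R^q$ contains at most $C_1^q$ integer points. Define $b\le1/16$, the scales $s_\ell$ and the numbers $\gamma_k$ by
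$$(2C_1\sqrt b)^p=(2\rho)^{-3},\qquad s_\ell=b^{\ell-1}/\sqrt n,\qquad\gamma_k=\gamma/\sqrt{p_k}.\tag{5}$$

Fix an integer $1\le h\le2\rho$. A *cell* is a pair $(k,\ell)$ of a player and a level $\ell\ge1$. For each cell we draw, all independently:

- a standard Gaussian $\xi_{k\ell}\in\mathbb R^{p_k}$, conditioned on $\|\xi_{k\ell}\|\le2\sqrt{p_k}$;
- a standard Gaussian array $(g_{jk\ell})_{j:\,k\in S_j}$, conditioned on having norm at most $M$.

The first conditioning event has probability at least $3/4$. We choose $M\ge1$ so that the second has probability at least $2^{-1/(nh)}$. Put $\sigma=b/(2M)$, and take $K$ from Lemma 4 for the $h$-fold structure. Define $a_{jk\ell}$ by (3), level by level.

The *digit* $\zeta_{k\ell}$ is the point of $b\mathbb Z^{p_k}$ nearest to $\xi_{k\ell}$. Define centers by $o_{k1}=0$ and $o_{k,\ell+1}=o_{k\ell}+\gamma_ks_\ell\zeta_{k\ell}$. The *window* $W_{k\ell}$ is the open ball with center $o_{k\ell}$ and radius $s_\ell$. Put
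$$\psi_{k\ell}(z)=\gamma_ks_\ell\,\varphi(\|z-o_{k\ell}\|/s_\ell)\,(z-o_{k\ell}),\qquad u_{k\ell}=\psi_{k\ell}-b^{-1}\psi_{k,\ell+1},$$
$$f_j(x)=\frac{3n_{i(j)}}2\Big[\frac{\|x_j\|^2}2-\frac1b\sum_\ell\langle\zeta_{j\ell},\psi_{j,\ell+1}(x_j)\rangle-\sum_{k\in S_j}\sum_\ell\langle a_{jk\ell},u_{k\ell}(x_k)\rangle\Big].\tag{6}$$

**Lemma 5.** Every realization of (6) satisfies Assumptions 1 and 2 with $\kappa=2$ and an $L$ depending only on the structure and $h$. Each player's windows are nested, and $\|x_k^*-o_{k\ell}\|\le s_\ell/2$ for all $k$ and $\ell$.

*Proof:* Let $\theta_{k\ell}=\sum_{j\in R_k}a_{jk\ell}=\xi_{k\ell}+\sigma g_{kk\ell}$. Then
$$\|\theta_{k\ell}\|,\ \|\zeta_{k\ell}\|\le3\sqrt{p_k},\qquad\|\theta_{k\ell}-\zeta_{k\ell}\|\le b\sqrt{p_k}.$$
Since $3\gamma+b<1/2$, the window $W_{k,\ell+1}$ lies within distance $s_\ell/2$ of $o_{k\ell}$. On that inner ball $\psi_{k\ell}$ is affine, with derivative $\gamma_ks_\ell I$. So at any point at most one of $\psi_{k1},\psi_{k2},\dots$ has a nonzero second derivative.

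The coefficients in (6) are bounded. The series and their gradients therefore converge uniformly, and the partial sums have uniformly bounded Hessians. This gives Assumption 1.

With $\theta_{k0}=\zeta_{k0}=0$, we have
$$\tfrac23F_k(x)=x_k-\nabla\sum_\ell\big\langle\theta_{k\ell}-b^{-1}(\theta_{k,\ell-1}-\zeta_{k,\ell-1}),\ \psi_{k\ell}(x_k)\big\rangle .$$
Each coefficient here has norm at most $4\sqrt{p_k}$, so the subtracted gradient has Lipschitz constant at most $4\gamma C_0=1/3$. Hence $F$ is $1$-strongly monotone and $2$-Lipschitz.

The point $\lim_\ell o_{k\ell}$ lies in all the inner balls. There the subtracted gradient telescopes to $\sum_\ell\gamma_ks_\ell\zeta_{k\ell}$, which is the point itself. So this point is $x_k^*$, and $\|x^*\|\le1/2$. $\square$

Run a deterministic strategy on this game for $T'$ plays $x_1,\dots,x_{T'}$. Let $\tau_{k\ell}$ be the first time at which $x_{t,k}\in W_{k\ell}$, or $\infty$ if there is none. For an interval $J\subseteq[1,T']$ of plays, let $Z_k(J)$ be the number of levels with $\tau_{k\ell}\in J$. Let $Z'_k(J)$ be the number of distinct times among these.

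Observe that $x_{t,k}\in W_{k,\ell+1}$ means
$$\big\|(x_{t,k}-o_{k\ell})/(\gamma_ks_\ell)-\zeta_{k\ell}\big\|<b\sqrt{p_k}/\gamma.\tag{7}$$
Given $x_{t,k}$ and $o_{k\ell}$, this leaves a list of at most $C_1^{p_k}$ candidates for $\zeta_{k\ell}$.

**Lemma 6.** For every $k$, $\ \mathbb EZ_k([1,T'])\le2\,\mathbb EZ'_k([1,T'])$. In particular, $Z_k([1,T'])$ is almost surely finite.

*Proof:* The cell $(k,\ell)$ affects (6) only where $x_k\in W_{k\ell}$. So $\tau_{k\ell}$, the play at that time, and $o_{k\ell}$ are jointly independent of $\xi_{k\ell}$. By (7), given $\tau_{k\ell}\le T'$, the event $\tau_{k,\ell+1}=\tau_{k\ell}$ has probability at most $\frac43(C_1b)^{p_k}\le\frac12$. Thus
$$\mathbb P(\tau_{k\ell}\le T')\le2\,\mathbb P(\tau_{k\ell}\le T',\ \tau_{k,\ell+1}>\tau_{k\ell}).$$
Sum over $\ell$. $\square$

Let $w$ be optimal weights in (1) for the $h$-fold structure. Border minrank is invariant under permutations of a player's coordinates. By averaging, we may assume that $w$ takes a single value $w_k$ on the coordinates of player $k$. The numbers $\omega_k=hp_kw_k/\rho_h$ sum to $1$. The next lemma is the central estimate.

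**Lemma 7.** For every fixed interval $J$ with $1\le|J|\le2\rho$,
$$\sum_k\omega_k\,\mathbb E\min\{h,(Z_k(J)-1)_+\}\le\frac{4h|J|}{\rho_h}.$$

*Proof:* *Step 1: fresh cells.* Let $\ell_k$ be the first level whose window player $k$ has not entered before $J$. Until some $W_{k\ell_k}$ is entered, all answers depend only on the cells with $\ell<\ell_k$. The same is true of the windows with $\ell\le\ell_k$. So the event that $(\ell_k)_k$ takes a given value, and the history before $J$ on that event, are determined by those cells.

Call the cells with $\ell_k\le\ell<\ell_k+h$ *active*. Condition on $(\ell_k)_k$ and on all other cells. The active cells then keep their prior law. We identify each active cell with $p_k$ coordinates of player $k$ in the $h$-fold structure.

An active cell $(k,\ell)$ is *passed* if $\tau_{k,\ell+1}\in J$. Let $Y$ be the set of coordinates of the passed cells. Player $k$ has $\min\{h,(Z_k(J)-1)_+\}$ passed cells, so it suffices to prove $\mathbb Ew(Y)\le4|J|$.

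For $t\in J$, let $u_t\in\mathbb R^{hd}$ collect the vectors $u_{k\ell}(x_{t,k})$ over the active cells. Order the coordinates by nonincreasing weight, and let $B=B(\operatorname{span}\{u_t:t\in J\})$. By Lemma 4(1),
$$w(B)\le r(B)\le|J|.\tag{8}$$
Fix $s\in[0,1]$ and let $H=\{c:w_c>s\}$. This is an initial segment and a union of active cells.

*Step 2: simulation by probes.* Fix a union $X\subseteq H$ of active cells, and condition also on $\xi$ outside $X$. A *label* assigns to each cell $(k,\ell)$ of $X$ a time in $J$ and an index at most $C_1^{p_k}$. It is *correct* if, for every such cell, the time is $\tau_{k,\ell+1}$ and the index is the lexicographic position of $\zeta_{k\ell}$ in the list (7) at that time. If $Y\cap H=X$, some label is correct.

Each fixed label defines a procedure as in Lemma 4. The procedure runs the strategy, and at the start it knows all digits outside $X$. When the strategy chooses $x_t$, the procedure does the following.

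- For the cells of $X$ labeled with time $t$, in order of increasing level, it reads the digit from the list (7).
- If $(k,\ell)$ is the first cell of player $k$ in $X$ labeled with a later time, it sets $\psi_{k\ell'}(x_{t,k})=0$ for all $\ell'>\ell$. The remaining values $\psi_{k\ell'}(x_{t,k})$ involve only known digits, so it computes them.
- It makes the probe $u_t$ and evaluates (6). The only unknown part of $f_j(x_t)$ is $\langle a_j,u_t\rangle$, which the probe returns.

At the end it outputs the digits it has read as $\hat\xi$. If an instruction cannot be followed, it uses zeros.

When the label is correct, induction on $t$ shows that the procedure reproduces the true plays and the true $u_t$. In that case $\|\xi_X-\hat\xi\|^2\le|X|b^2/4$. The joint density of $\xi_X$ and the active arrays $g$, relative to the unconditioned Gaussian law, is at most $2(4/3)^{|X|}$. Lemma 4(2) therefore gives
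$$\mathbb E\big[\mathbf 1\{\text{the label is correct}\}\,b^{|B\cap H|}\big]\le2\big(\tfrac43e^{1/4}b\big)^{|X|}\le2(2b)^{|X|}.$$
This bound remains true after averaging over $\xi$ outside $X$.

*Step 3: summation.* Sum over all $X$ and all labels, and use (5):
$$\mathbb E\,b^{|B\cap H|-|Y\cap H|/2}\le2\prod_{(k,\ell)\subseteq H}\big(1+|J|(2C_1\sqrt b)^{p_k}\big)\le2e^{|H|/(4\rho^2)}.$$
Since $\ln(1/b)\ge2$, Jensen's inequality yields
$$\mathbb E|Y\cap H|\le2\,\mathbb E|B\cap H|+1+|H|/(4\rho^2).$$
The sets $Y$ and $B$ do not depend on $s$. Integrate over $s\in[0,1]$, and use (8) and $\rho_h\le2\rho^2$. This gives $\mathbb Ew(Y)\le2|J|+\frac32\le4|J|$. $\square$

### B. Main Results

**Theorem 1.** There is an absolute constant $C$, and for every structure there is an $L_0$, such that for all $\kappa\ge2$, $L\ge L_0$ and $\varepsilon\le(2d)^{-C}$,
$$\frac{\max\{\bar\rho,\ \rho/\log_2(2\rho)\}}{C\,(1+p^{-1}\ln2\rho)}\,\ln\frac1\varepsilon\ \le\ T(\varepsilon)\ \le\ C\kappa\rho\ln\frac1\varepsilon .$$
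In particular, $T(\varepsilon)=\Omega(\rho\ln(1/\varepsilon)/\ln^22\rho)$. Algorithm 1 attains the upper bound for every $L$ and every $\varepsilon\le1/2$.

*Proof:* *Upper bound.* Apply Lemma 2 with $\eta=\varepsilon5^{-t_\varepsilon}/2$. Let $\tilde x_t$ start at $0$ and follow the maps $\Phi$ of Lemma 3, with the same random selections as Algorithm 1. Then $\|\tilde x_t-x^*\|\le(4/3)^t$ always. By Markov's inequality, $\|\tilde x_{t_\varepsilon}-x^*\|\le\varepsilon/2$ with probability at least $15/16$.

By Lemma 2 and $\alpha\le1/4$, one iteration from $x$ lands within $\eta(1+\|x-x^*\|)$ of $\Phi(x)$. So $\Delta_t=\|x_t-\tilde x_t\|$ satisfies
$$\Delta_{t+1}\le\tfrac43\Delta_t+\eta\big(1+(4/3)^t+\Delta_t\big).$$
Induction gives $\Delta_t\le5^t\eta$, so $\Delta_{t_\varepsilon}\le\varepsilon/2$. The expected number of plays is at most $10\rho t_\varepsilon$. Stopping after $40\rho t_\varepsilon$ plays adds at most $1/4$ to the failure probability.

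*Lower bound.* Suppose that a strategy succeeds with $T$ plays. Count its output as one more play, so $T'=T+1$. Let $m$ be the power of two with $\rho\le m<2\rho$. We use the game (6) once with $h=m$ and once with $h=1$. Let $L_0$ be the larger of the two constants from Lemma 5. In each case we fix the strategy's random seed so that it succeeds with probability at least $1/2$ on the random game.

Let $\Lambda$ be the number of levels with $s_\ell>2\varepsilon$. By Lemma 5, a successful output lies in the first $\Lambda$ windows of every player. By Lemma 6,
$$\sum_k\omega_k\,\mathbb EZ'_k([1,T'])\ge\Lambda/4.\tag{9}$$
Split $[1,T']$ into at most $1+T'/m$ blocks of at most $m$ consecutive plays.

Take $h=m$. Every block satisfies $Z'_k(J)\le1+\min\{h,(Z_k(J)-1)_+\}$. So Lemma 7 and (9) give
$$\Lambda/4\le1+T'/m+4T'/\bar\rho\le1+5T'/\bar\rho .$$

Take $h=1$. Bisect each block repeatedly, down to single plays. A binary tree with $z\ge1$ marked leaves has exactly $z-1$ nodes with a marked leaf below both children. Hence
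$$Z'_k(J)\le1+\sum_{J'}\min\{1,(Z_k(J')-1)_+\},$$
where $J'$ runs over the internal nodes of the bisection tree. Their lengths sum to at most $|J|\log_2m$. Lemma 7 and (9) give
$$\Lambda/4\le1+T'/m+4T'(\log_2m)/\rho\le1+5T'\log_2(2\rho)/\rho .$$

Let $\rho_*=\max\{\bar\rho,\rho/\log_2(2\rho)\}$, which is at least $1$ by Lemma 1. We have shown that $T+1\ge\rho_*(\Lambda-4)/20$. Thus $T\ge\rho_*\Lambda/40$ whenever $\Lambda\ge48$. By (5),
$$\Lambda\ge\frac{\ln(1/(2\varepsilon\sqrt n))}{\ln(1/b)},\qquad\ln\frac1b=2\ln(2C_1)+\frac{6\ln2\rho}p .$$
Since $n,\rho\le d$, the bound on $\varepsilon$ ensures that $\Lambda\ge48$ and that the numerator is at least $\frac12\ln(1/\varepsilon)$. $\square$

**Theorem 2.** Fix the coalitions and the interference graph, and let $\rho_\infty$ be the value of $\bar\rho$ for scalar actions. There is a $p_0$ such that, if all actions have the same dimension $p\ge p_0$, then under the conditions of Theorem 1,
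$$C^{-1}p\rho_\infty\ln(1/\varepsilon)\le T(\varepsilon)\le C\kappa\,p\rho_\infty\ln(1/\varepsilon).$$

*Proof:* This is the $p$-fold version of the scalar structure. Its invariants satisfy $\bar\rho=p\rho_\infty$, and $\rho/p\to\rho_\infty$ as $p\to\infty$. For large $p$ we therefore have $\rho\le2p\rho_\infty$ and $\ln2\rho\le p$. Apply Theorem 1. $\square$

**Remark 1.** Large coalitions have the same effect as large action spaces. Let the actions be scalar, and suppose that $S_j$ is the same union of whole coalitions for all $j$ in a coalition. Merging each coalition into one player leaves $r$, $\rho$ and $\bar\rho$ unchanged. A game of the merged structure is a game of the original one in which teammates have equal costs. So Theorems 1 and 2 hold with coalition sizes in place of action dimensions. Here, as for singleton coalitions, the hard local costs are convex in their coalition's action, as assumed in [1]. For other structures only the coalition costs are guaranteed to have this property.

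**Remark 2.** In the games (6), $F_k$ depends on $x_k$ alone. With gradients, $O(\ln(1/\varepsilon))$ rounds would suffice on any graph. The whole dependence on the graph comes from observing only cost values.

**Remark 3.** The results have the following limits.

- For scalar actions on general graphs, a factor $\ln^22\rho$ remains open.
- The lower bound does not grow with $\kappa$. It cannot do so on every graph, because isolated scalar players can use ternary search.
- The threshold $L_0$ is independent of $\varepsilon$ and $\kappa$, but it is not explicit.
- Values are exact, and the offline design of the perturbations is not counted.

## V. Examples

In this section the actions are scalar and the coalitions are singletons.

**Unequal amplitudes.** Suppose that $B$ induces an acyclic digraph, ignoring loops. Number its members so that each is affected only by later ones. The single perturbation $u=\sum_{k\in B}\delta^ke_k$ satisfies $\delta^{-j}P_ju\to e_j$ as $\delta\to0$, so $r(B)=1$.

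Thus $\rho$ is at most the number of acyclic sets needed to cover the players. In particular, $\rho\le4$ on planar graphs of any degree. For $S_j=\{j,\dots,n\}$ we get $\rho=1$, although exact cancellation requires rank $n$. The limit in Definition 3 is therefore essential.

It also matters on undirected graphs. On the pentagon, let the five players in cyclic order use the pairs of perturbations
$$(1,0),\quad(0,1),\quad(\delta,\delta),\quad(\delta^2,0),\quad(\delta,\delta).$$
Let them combine their two cost differences with the coefficients
$$(1,0),\quad(0,1),\quad(\delta^{-1},0),\quad(\delta^{-2},-\delta^{-2}),\quad(0,\delta^{-1}).$$
Each player's own derivative gets coefficient $1$, and the derivative with respect to each neighbor gets $0$ or $\delta$. With Lemma 1 this gives $\rho=2$, which is below the fractional chromatic number $5/2$.

**An exponential gain.** Let $m\ge4$ be a power of two. Index $n=2^m$ players by $v\in\{\pm1\}^m$, and let two players interfere when their vectors are orthogonal. This graph is familiar from communication complexity [20].

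In the $s$th of $m$ perturbations, player $v$ moves by $\mu v_s$. It combines its cost differences with the coefficients $v_s/m$, which cancels all its neighbors. So $\rho\le m$. The rows of a Hadamard matrix form a clique, so Lemma 1 gives $\rho=\bar\rho=\log_2n$. For $\kappa=2$, Theorem 1 becomes
$$\frac{\log n}{C\log\log n}\,\ln\frac1\varepsilon\le T(\varepsilon)\le C\log n\,\ln\frac1\varepsilon .$$

Every player has $\Theta(n/\sqrt{\log n})$ neighbors. By the Frankl–Rödl theorem [19], independent sets in this graph have size at most $n^{1-1/C}$. A schedule in which interfering players never experiment together therefore needs $n^{1/C}$ plays just to let each player experiment once.

**Random graphs.** On typical graphs, the degree bound of Lemma 1 is nearly sharp.

**Theorem 3.** Let each unordered pair of players interfere independently with probability $\nu=\nu(n)>0$. With probability tending to $1$, we have $\rho\ge\nu n/(C\ln^2n)$.

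The proof adapts the sparse-basis count of [21] to sequences of matrices with unbounded entries, using the maximal-volume principle [22].

*Proof:* Let $\lambda=C_2\nu^{-1}\ln n$, with $C_2$ a large absolute constant. Call a nonempty set $\Omega$ of $s$ matrix positions *cheap* if
$$\Omega=\{(j,k):|(A_{\cdot J}A_{IJ}^{-1}A_{I\cdot})_{jk}|>\eta\}$$
for some $\eta>0$, some $n\times n$ matrix $A$ with at most $s/\lambda$ nonzero entries, and some invertible submatrix $A_{IJ}$. This forces $s\ge\lambda$.

There are $n^{O(s/\lambda)}$ choices of $I$, $J$ and the support of $A$. Given these, $\Omega$ is determined by the signs of $n^2$ polynomials of degree $O(n)$ in at most $s/\lambda+1$ variables. By Warren's theorem [23], $m$ real polynomials of degree at most $e$ in $v$ variables have at most $(Cem)^v$ sign patterns. So there are $n^{O(s/\lambda)}$ cheap sets of size $s$.

A set with at least $s/2$ off-diagonal positions avoids all edges with probability at most $e^{-\nu s/4}$. By a union bound, with probability tending to $1$, no cheap set of this kind avoids all edges. Assume this from now on.

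We claim that $|B|\le(5+4\lambda\ln n)\,r(B)$ for all $B$. Uniform weights in (1) then prove the theorem. Suppose that the claim fails for $B$, and let $r=r(B)$. Take a sequence of $B\times B$ matrices $M$ of rank at most $r$, as in Section II-B. Pass to a subsequence along which every $|M_{jk}|$ converges in $[0,\infty]$. Call a position *live* if its limit is nonzero. Diagonal positions are live, and edges are not.

While some set of at most $2r$ indices meets more than a $1/\lambda$ fraction of the remaining live positions, delete those rows and columns. After $\lceil2\lambda\ln n\rceil$ deletions no live position would remain, yet more than $3r$ indices would. So the process stops earlier, at a set $B'$ with $|B'|>3r$. Let $\Omega$ be its set of live positions, and let $s=|\Omega|$.

At least $s/2$ of these positions are off the diagonal. Otherwise they would form a graph of average degree less than $2$. By Turán's theorem, $M$ would then tend to the identity on a set of at least $|B'|/3>r$ indices, which is impossible.

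It remains to show that $\Omega$ is cheap. Restrict $M$ to $B'$. Along the sequence, choose positive $t\to0$ such that all entries that are not live are at most $t^2$ in absolute value. Choose $I,J$ of equal size maximizing $|\det M_{IJ}|/t^{|I|}$. Far along the sequence, $1\le|I|\le r$. Comparison with minors of the same size, of one size smaller and of one size larger gives, entrywise,
$$|M_{\cdot J}M_{IJ}^{-1}|,\ |M_{IJ}^{-1}M_{I\cdot}|\le1,\qquad|M_{IJ}^{-1}|\le1/t,\qquad|M-M_{\cdot J}M_{IJ}^{-1}M_{I\cdot}|\le t .$$

Let $A$ keep the live entries of $M$ in the rows $I$ and the columns $J$, and be zero elsewhere. Because the deletion process stopped, $A$ has at most $s/\lambda$ nonzero entries. Those rows and columns have changed by $O(t^2)$, with constants depending on $n$. Hence $A_{IJ}^{-1}=M_{IJ}^{-1}+M_{IJ}^{-1}O(t^2)M_{IJ}^{-1}$, and the displayed bounds give $A_{\cdot J}A_{IJ}^{-1}A_{I\cdot}=M+O(t)$ on $B'\times B'$. The product is zero elsewhere.

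Take $\eta$ to be half the smallest live limit. Far along the sequence this exhibits $\Omega$ as a cheap set. Since $\Omega$ avoids all edges, we have a contradiction. $\square$

## VI. Conclusions

For well-conditioned $N$-coalition games with exact cost values, and with no fixed limit on the curvature of the externalities, the number of plays needed per digit of the NE is governed by the fractional border minrank. The characterization holds on every interference graph within a factor $O(\ln^22\rho)$, and within an absolute constant for actions of high dimension. It is attained by letting interfering players experiment together, with aligned directions and unequal amplitudes. Open problems include the remaining logarithmic factors, the joint dependence on $\kappa$ and the graph, and noisy costs.
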